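# The Limit of Max-Sum Diffusion Is Uncomputable on a Graph with Two Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-sum diffusion reparameterizes a graphical model so as to decrease a convex upper bound on the value of its mode. It is known to converge. We show that the value to which it converges cannot be computed, even approximately. The result concerns exact arithmetic and any fixed cyclic order of updates. We construct a single pairwise model, with large domains, two cycles and a tight LP relaxation. Depending on the initial reparameterization, diffusion either reaches the optimum in finite time or stays a fixed distance above it forever, and deciding which case occurs is the halting problem. Two cycles are necessary. We also show that the known $O(1/\varepsilon)$ bound on the number of sweeps is attained on this graph, by bounded weights that depend on $\varepsilon$.

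## 1 Introduction

Max-sum diffusion [6, 13] is the simplest of the convex message passing algorithms for finding modes of Gibbs distributions. The family also includes TRW-S [5] and MPLP [3]. These algorithms search the reparameterizations of the distribution for one that makes an upper bound small. Minimizing this bound is dual to the LP relaxation of Shlezinger [10].

Their attraction over loopy belief propagation is that their behavior seems predictable. Werner [14] puts the two side by side. Belief propagation looks for a saddle of a function of reparameterizations, whereas diffusion at positive temperature descends to the minimum of a smooth convex function. At zero temperature the function is still convex and still decreases, but it is not smooth, and diffusion can stop above the minimum [13]. This leaves three questions: whether the algorithm converges, what it converges to, and how long one has to wait.

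The first question was open for almost fifty years. Schlesinger and Antoniuk [9] showed that the iterates approach local consistency. Voráček and Werner [12] proved that they converge to a fixed point, and that $O(1/\varepsilon)$ sweeps suffice to reach a sweep in which all updates are smaller than $\varepsilon$. Their theorem does not say how far the bound then is from its limit.

We show that the other two questions have no computable answer. On one fixed model, in exact arithmetic and for any fixed cyclic order of updates, the limit of the bound cannot be approximated by any algorithm that is given the initial reparameterization. Consequently, no computable number of sweeps and no computable stopping rule guarantees closeness to the limit. The graph consists of two cycles and five paths joined at one node. Both the mode and the LP optimum are easy to find, so the difficulty belongs to the algorithm alone.

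Průša and Werner [8] proved that the LP relaxation is as hard as general linear programming. That concerns the minimum of the bound, which is computable in polynomial time. Closer in spirit is the PSPACE-hardness of predicting the output of the simplex method [2]. General piecewise linear iterations are known to simulate Turing machines [4, 11], but diffusion is a very restricted iteration: its couplings are symmetric and every trajectory converges. Our main step is to make a slowly dying transient of the algorithm turn some of the couplings into one-way couplings. A computation of even smaller amplitude then runs on top of this transient. If it halts, it excites an instability that pulls the bound down.

We use the notation of [14]. In §2 we recall the algorithm. In §3 we build the models, and in §4 we study their linear behavior. In §5 we make them compute. The main theorem is in §6 and a discussion in §7. A spectral calculation is deferred to the appendix.

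## 2 Max-sum diffusion

### 2.1 Reparameterizations and the upper bound

Let $(V,E)$ be a graph whose nodes $u$ have finite domains $X_u$ and neighbors $N_u$. A vector $\theta$ assigns a *weight* $\theta_u(x_u)$ to each state and $\theta_{uv}(x_u,x_v)$ to each pair of states on an edge. We write
$$F_{\max}(\theta)=\max_x\Big[\sum_u\theta_u(x_u)+\sum_{\{u,v\}}\theta_{uv}(x_u,x_v)\Big].$$
This value is preserved by the reparameterization $\theta'=\theta+\alpha A$, defined by
$$\theta'_u(x_u)=\theta_u(x_u)-\sum_{v\in N_u}\alpha_{uv}(x_u),\qquad \theta'_{uv}(x_u,x_v)=\theta_{uv}(x_u,x_v)+\alpha_{uv}(x_u)+\alpha_{vu}(x_v).$$
It is bounded from above by
$$U(\theta)=\sum_u\max_{x_u}\theta_u(x_u)+\sum_{\{u,v\}}\max_{x_u,x_v}\theta_{uv}(x_u,x_v).$$
The *LP optimum* is $\min_\alpha U(\theta+\alpha A)$. The relaxation is *tight* if this equals $F_{\max}(\theta)$.

### 2.2 The algorithm

The update on a directed edge $(u,v)$ makes $\theta'_u(x_u)$ equal to $\max_{x_v}\theta'_{uv}(x_u,x_v)$ for all $x_u$. With $\theta$ kept fixed, it reads
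$$\alpha_{uv}(x_u)\leftarrow\frac12\Big[\theta_u(x_u)-\sum_{v'\in N_u\setminus v}\alpha_{uv'}(x_u)-\max_{x_v}\big(\theta_{uv}(x_u,x_v)+\alpha_{vu}(x_v)\big)\Big].\tag{1}$$
It never increases $U$. An *order* is a list containing every directed edge once, and a *sweep* is one pass through the list. The same order is used in all sweeps. We denote by $\alpha(t)$ the vector after sweep $t$. Starting from $\alpha(0)$ is the same as running the algorithm from zero on the weights $\theta+\alpha(0)A$.

The following observation is essentially folklore.

**Theorem 1.** *If the graph is connected and has at most one cycle, the bound converges to the LP optimum.*

*Proof.* By [12], the iterates converge to a fixed point of (1). There, all node and edge tables have the same maximum, and every maximal state is joined by a maximal pair to a maximal state of each neighbor. On a tree, this yields an assignment using only maximal weights.

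If there is a cycle, follow maximal pairs around it until a state repeats, and extend the resulting closed walk to the attached trees. The frequencies of the states and pairs used are consistent pseudomarginals supported on maximal weights. Their mean weight equals the limit of $U$. It is also invariant to reparameterizations and is a lower bound on every $U(\theta+\alpha A)$. ∎

## 3 Networks of clusters

### 3.1 The graph and its states

Let $L$ be a large even number and $N=2L-1$. The graph has a *hub* $o$ of degree 9, two *loops* through $o$ with $L$ edges each, and five *pendant paths* from $o$ with $L/2$ edges each.

Pairs of states will be either *allowed* or *forbidden*. A *strand* is a sequence of states along a loop or a pendant path in which consecutive states form allowed pairs. Its states outside the hub belong to no other strand.

A *cluster of type* $c\in\{1,2\}$ consists of three hub states $a,b_+,b_-$ and eight strands:

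- two *legs*, which run around loop $c$ in opposite directions, from $a$ to $b_+$ and from $a$ to $b_-$;
- a *ring*, which runs around the other loop from $a$ back to $a$;
- one strand from $a$ to the end of each pendant path.

Thus $a$ has a strand in each of the nine directions, while $b_r$, for $r\in\{+,-\}$, has a strand in only one.

We say that $b_r$ *reads* a cluster $C$ at a neighbor $v$ of the hub if we also allow the pair formed by $b_r$ and the state at $v$ that follows $a(C)$ on its strand. The eight free directions of $b_r$ are filled as follows.

- In the direction in which leg $r$ leaves the hub, $b_r$ reads its own cluster.
- In both directions of the other loop, it reads the *driver* of its cluster, which is a chosen cluster of the opposite type.
- On each pendant path, it reads all clusters from a chosen non-empty list of *sources*.

A *network* is a finite set of clusters together with these choices. Its states and allowed pairs get weight $0$.

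Finally, we add a *ground state* to every node. Ground states and pairs of two ground states get weight $-\beta$, where $0<\beta<1/2$ is chosen in §6. All remaining pairs are forbidden and get weight $-1$. The components of $\alpha$ belonging to ground states will stay zero, and we omit them.

### 3.2 One-way updates

The *one-way update* is (1) with two changes. Forbidden pairs are left out of the maximum, and reading pairs are left out of it unless $u$ is the hub. The only maxima that remain are those over lists of sources. The one-way update is positively homogeneous in $\alpha$.

If $b_r$ reads $C$ at $v$, we define the *margin* of this reading as
$$\alpha_{ov}(a(C))-\alpha_{ov}(b_r).\tag{2}$$

**Lemma 1.** *Let $\alpha(0),\dots,\alpha(t)$ be produced by one-way updates. If all these vectors have positive margins and satisfy $\|\alpha\|_\infty\le1/4$, then max-sum diffusion produces the same vectors.*

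*Proof.* Each component changes once per sweep, and the two terms of (2) change in the same update. Hence the assumptions also hold inside the sweeps.

A forbidden pair contributes at most $-3/4$ to the maximum in (1), so it loses to any allowed pair or ground pair. In particular, the ground components stay zero. When $(v,o)$ is updated, positive margins make every reading pair lose to the pair on the strand. ∎

## 4 Linear networks

A network is *linear* if every list has at most one source. In this section a source or a driver may be *missing*, which means that the value read from it is $0$. Such networks will describe differences between clusters. We also allow an *input* $f(t)$ to be added, in sweep $t$, to the value read by a state $b_r$ on the fifth pendant path.

Without inputs, a sweep of one-way updates is a linear map $\alpha(t)=M\alpha(t-1)$ with a rational matrix $M$. The *signal* $\sigma_C(t)$ of a cluster $C$ is the value that a reader of $C$ on the fifth pendant path obtains in sweep $t$. It depends only on the initial vector and earlier inputs.

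### 4.1 Stationary vectors

List the components of $\alpha$ along a strand, starting at the state $a$, and alternate their signs:
$$y_0=\alpha_{ov_1},\quad y_1=-\alpha_{v_1o},\quad y_2=\alpha_{v_1v_2},\quad\dots$$
On a loop the list ends with $y_N$. On a pendant path it ends with $y_{L-1}$, and we put $y_L=0$. Outside the hub, the update is $y_i\leftarrow(y_{i-1}+y_{i+1})/2$. The reparameterized weights along the strand are the differences $y_{i-1}-y_i$.

Each cluster has two *circulations*. The first has $y_i=1$ on the ring. The second has $y_i=1$ on one leg and $y_i=-1$ on the other, and every state reading these legs gets the same component as $a$ in that direction. All other components are zero. Circulations give weight zero to all states and allowed pairs, so $M$ fixes them. Their margins and signals vanish.

If nothing is missing, there is also a *uniform vector*, which gives weight $1$ to all states and allowed pairs. Put $q=(1+N+5L)/2$. Give $a$ the components $N/2$ at both ends of the ring, $L$ on the pendant paths and $-q$ on the legs. Let $y_i=y_0-i$, and let each reader copy the component of the state $a$ that it reads. The weights of $a$ and $b_r$ are then
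$$-(N+5L-2q)=1,\qquad -(N+q-3q+5L)=1.$$
So $M$ fixes this vector too, and its margins vanish.

### 4.2 Long loops

For large $N$, the slow motion of a cluster is described by one number $\ell$. Given these numbers for all clusters, define for each state $b_r$
$$x_r=\tfrac72\,\ell_{\rm driver}-\tfrac12\sum_{p=1}^5\ell_{\text{source on path }p},\tag{3}$$
where missing clusters count as zero. Let $W$ be the matrix that maps the vector of all $\ell$ to the vector of all $(x_++x_-)/2$. Put
$$h(s)=1+\tfrac94(\cosh\sqrt s-1),\qquad g(s)=\frac{\tanh(\sqrt s/2)}{\sqrt s}.$$
In the half-plane $\operatorname{Re}s>-\pi^2$, the function $g$ is analytic and non-zero, and it is positive for real $s$.

For $w\in[-2,3/2]$, the equation $h(s)=w$ reads $\cosh\sqrt s=(4w+5)/9$. It has exactly one root $s_w$ in this half-plane. The root is real and simple, exceeds $-4$, and increases with $w$. We have $s_1=0$.

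If $1/z$ is not an eigenvalue of $M$, inputs proportional to $z^{-t}$ have a unique response proportional to $z^{-t}$. The ratio of an observed quantity to the input is its *transfer function*. It is rational in $z$, and its Taylor coefficients at $0$ form the response to a unit impulse. We always substitute $z=1-s/N^2$.

**Lemma 2.** *Fix a linear network with $n$ clusters whose matrix $W$ has $n$ distinct eigenvalues, all in $[-2,3/2]$. Suppose that nothing is missing, or that $1$ is not an eigenvalue of $W$. The following holds for $N\to\infty$, uniformly over all orders.*

*(a) For large $N$, the eigenvalues of $M$ of modulus at least $(1+9/N^2)^{-1}$ are $2n$ copies of $1$ and one real number $\lambda_w$ for each eigenvalue $w$ of $W$. We have $N^2(1-1/\lambda_w)\to s_w$, and $\lambda_1=1$. The eigenvalue $1$ is semisimple, and its eigenspace is spanned by the vectors of §4.1.*

*(b) Let the input at $b_r$ be $f_rz^{-t}$, and add $f_r/(2g)$ to the right-hand side of (3). Consider the amplitudes of the weights of $a$ and $b_r$ after any update at the hub. Multiplied by $N$, they converge to the solutions $\ell$ and $\ell_r$ of*
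$$h(s)\,\ell=\tfrac12(x_++x_-),\qquad \ell_r=2x_r-\ell.\tag{4}$$
*The amplitude of the signal converges to $-g\ell$. The margin (2), less any input at that reading, multiplied by $N$, converges to $\ell(C)-\ell_r$. The convergence is locally uniform for $\operatorname{Re}s>-9$, away from $0$ and the roots $s_w$.*

*(c) Let $w\ne1$ and let $\ell$ be a real eigenvector of $W$ for $w$. A suitably scaled real eigenvector $v$ of $M$ for $\lambda_w$ has the limits in (b), with $s=s_w$ and no inputs. If $w>1$ and all $\ell,\ell_r$ are negative, then for large $N$ the vector $vA$ is negative on all cluster states and allowed pairs.*

*(d) If $0<|z|\le1+9/N^2$ and $|s|\to\infty$, the transfer functions from inputs to signals tend to $0$.*

The proof is in the appendix. We apply the lemma to finitely many small networks and fix one $N$ that is large enough for all of them.

### 4.3 The core

The *core* has six clusters $O_c,S_c,T_c$, where the index is the type. Let $\bar c=3-c$. Every cluster of type $c$ has the driver $O_{\bar c}$. The sources, equal for $b_+$ and $b_-$, are:

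| cluster | path 1 | paths 2, 3, 4 | path 5 |
|---|---|---|---|
| $O_c$ | $S_{\bar c}$ | $T_{\bar c}$ | $O_c$ |
| $S_c$ | $O_{\bar c}$ | $T_{\bar c}$ | $O_c$ |
| $T_c$ | $S_{\bar c}$ | $O_{\bar c}$ | $O_c$ |

The difference between $S$ and $O$ supplies the dying transient. The difference between $T$ and $O$ is unstable, but it stays exactly zero until it is disturbed.

**Lemma 3.** *For large $N$ and every order, the core has eigenvalues $\lambda=\lambda_{1/2}<1$ and $\Lambda=\lambda_{3/2}\in(1,2)$ with the following properties.*

*(a) There is a rational initial vector whose trajectory without inputs is bounded and has all margins at least $c_0\lambda^t$, where $c_0>0$.*

*(b) The response to a unit impulse at the state $b_+$ of $T_1$, taken $t$ sweeps later, is $\Lambda^tv+O(1)$. The margins of the $O(1)$ term are $O(\lambda^t)$. The margins of $v$ are positive, and $vA$ is negative on all cluster states and allowed pairs.*

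*Proof.* Denote the number $\ell$ of a cluster by the name of the cluster. By (3), the matrix $W$ replaces $S_c-O_c$ by $\frac12(S_{\bar c}-O_{\bar c})$ and $T_c-O_c$ by $\frac32(T_{\bar c}-O_{\bar c})$. On the subspace $S=T=O$, it replaces $O_c$ by $\frac32O_{\bar c}-\frac12O_c$. Its eigenvalues are therefore $\pm\frac12,\pm\frac32,1,-2$.

We need two eigenvectors, each equal for the two types. By (4) they have $\ell_r=(2w-1)\ell$.

| $w$ | $\ell$ on $(O,S,T)$ | $\ell_r$ on $(O,S,T)$ |
|---|---|---|
| $1/2$ | $(1,2,1)$ | $(0,0,0)$ |
| $3/2$ | $(-3,-3,-2)$ | $(-6,-6,-4)$ |

In each row, every $\ell$ exceeds every $\ell_r$. By Lemma 2(c), the corresponding eigenvectors of $M$ have positive margins, and the second gives negative weights.

(a) The vectors $\alpha$ with equal components on $T_c$ and $O_c$ form a rational invariant subspace. On it, the core reduces to a network of four clusters, for which $W$ has the eigenvalues $\pm\frac12,1,-2$. Take a rational vector in this subspace close to the eigenvector for $\lambda$. Its stationary part has zero margins. Its remaining parts are small and decay faster than $\lambda^t$. This proves (a).

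(b) The expansion follows from Lemma 2(a). It remains to check that $v$ is a positive multiple of the eigenvector in the table. By (4), the transfer function from the input to $\sum_c(T_c-O_c)$ converges to
$$\frac1{4g(s)\,(h(s)-3/2)}.$$
This has a positive residue at $s_{3/2}$. Residues converge by contour integration, so for large $N$ the coefficient of $\Lambda^t$ in this quantity is positive. The quantity is also positive on the tabulated eigenvector. ∎

## 5 Computing with clusters

### 5.1 Gates

A *gate* is a cluster of type 1 with the same driver as $O_1$ and the same sources on paths 1–4. Its two lists on path 5 consist of gates and possibly $O_1$.

The *output* of a gate $G$ is $p_G(t)=\sigma_G(t)-\sigma_{O_1}(t)$, so $O_1$ serves as a gate with output zero. The *inputs* $f_\pm(t)$ of $G$ are the maxima of the outputs over its two lists.

Subtract the components of $O_1$ from those of $G$. This *difference vector* evolves exactly as a single cluster with a missing driver, missing sources and the inputs $f_\pm$. Hence the difference vectors of the gates evolve independently of the core.

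**Lemma 4.** *For large $N$ and every order, there is an algebraic number $\mu\in(0,\lambda)$ such that the following holds when inputs and outputs are divided by $\mu^t$.*

*(a) The output of a gate with zero initial difference vector is a sum of convolutions of $f_+$ and $f_-$ with exponentially decaying kernels. The sums of the kernels are $-1$ and $-\gamma$, where $\gamma>0$.*

*(b) For every $\delta>0$ there is a network of gates, called an accumulator, with one input $f$ and the output*
$$Y_{\rm init}+\kappa_0\sum_{1\le\tau<t}f(\tau)+\sum_{1\le\tau<t}R(t-\tau)f(\tau),\tag{5}$$
*where $0<\kappa_0\le\delta$ and $\sum_\tau|R(\tau)|\le\delta$. The number $Y_{\rm init}$ can be prescribed through the initial vector. The same accumulator serves all orders.*

*In both cases, changing the initial vector by $\varepsilon$ changes the output by $O(\varepsilon)$, uniformly in $t$.*

*Proof.* (a) A single gate has $W=0$. By Lemma 2(b), its two transfer functions $F_\pm$ converge to $-1/(4h)$. Circulations carry no signal, so $F_\pm$ have no poles in $|z|<1/\lambda_0$.

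By Hurwitz's theorem, $1+F_+$ has a simple real zero whose coordinate $s$ tends to $s_{1/4}$. Call this zero $z=1/\mu$. Then $\lambda_0<\mu<\lambda$, and (a) holds with $\gamma=-F_-(1/\mu)$.

(b) We use two linear networks. The *integrator* consists of two gates, each feeding the input $f_+$ of the other. The external input enters at $f_-$ of the first gate, and the output is taken from the second. Its transfer function is $F_+F_-/(1-F_+^2)$, and $W$ has the eigenvalues $\pm\frac14$. By Lemma 2(a), the only pole in $|z|\le1/\mu$ is the simple pole $1/\mu$. The function is positive just below this pole. The eigenvector for $\mu$ gives a non-zero constant output after division by $\mu^t$, which provides $Y_{\rm init}$.

The *attenuator* is one gate feeding its own input $f_+$. It has $W=-\frac14$, so its transfer function has no p_oles in $|z|<1/\lambda_{-1/4}$ and converges to $-1/(4h+1)$. The entire function $4h+1=9\cosh\sqrt s-4$ has order $1/2$ and only real zeros. By its Hadamard product, its modulus on the line $\operatorname{Re}s=s_{1/4}$ is smallest at the real point, where it equals $2$.

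Together with Lemma 2(d), this shows that for large $N$ the attenuator's transfer function has modulus below $3/4$ on $|z|=1/\mu$. By continuity, the same holds on a slightly larger circle.

Put $2j$ attenuators in front of an integrator. In the variable $\hat z=\mu z$, write the resulting transfer function as $\kappa_0\hat z/(1-\hat z)$ plus a remainder. The remainder vanishes at $0$ and is analytic up to a circle of radius greater than one. The number $\kappa_0$ is positive. Both $\kappa_0$ and the remainder on that circle are $O((3/4)^{2j})$. Cauchy's estimates give (5) for large $j$. There are finitely many orders, so one $j$ suffices.

The last claim holds because no eigenvalue visible in the outputs exceeds $\mu$ in modulus, and the only one of modulus $\mu$ is simple. ∎

### 5.2 A counter machine with imprecise speeds

Convolutions blur the signals, so we need a simulation that tolerates bounded errors.

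We fix a universal counter machine [7] and encode its finite control in additional counters. A step then adds to the counters $(c_1,\dots,c_m)$ a vector $\Delta(Z)\in\{-1,0,1\}^m$ that depends only on the set $Z$ of zero counters. Counters never become negative.

On input $n$, the first counter starts at $n$ and the others at fixed values. If the $n$-th Turing machine halts on the empty tape, then $c_m$ eventually becomes $1$ and stays so. Otherwise $c_m$ is always $0$. In both cases, the counter machine keeps making steps.

A vector $Y=(Y_0,\dots,Y_m)$ *encodes* $c$ if $Y_0\ge100$ and $Y_i/(4^{c_i}Y_0)\in[0.9,1.1]$ for all $i\ge1$. Then $|Y_i-2Y_0|\ge90$, and $Y_i<2Y_0$ exactly when $c_i=0$. A step corresponds to the map
$$\Gamma_i(Y)=k_i(Z)\,Y_i,\qquad k_0=16,\quad k_i(Z)=16\cdot4^{\Delta_i(Z)}.$$
Define
$$d_i(Y,Y')=\max_Z\min\Big\{k_i(Z)Y_i-Y'_i,\ \min_{j\in Z}(2Y_0-Y_j),\ \min_{j\notin Z}(Y_j-2Y_0)\Big\}.$$
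If $Y$ encodes a configuration, then $d_i(Y,Y')$ and the *deficit* $\Gamma_i(Y)-Y'_i$ agree after both are clipped to $[-90,90]$.

We use four vectors $Y^1,\dots,Y^4$, with superscripts modulo 4, and put
$$\varphi^b_i=\min\Big\{d_i(Y^{b-1},Y^b),\ \ 3-\max_jd_j(Y^{b-2},Y^{b-1}),\ \ Y^{b-1}_0-Y^{b+1}_0\Big\},\tag{6}$$
$$\psi=\min_b\,(Y^b_m-2Y^b_0).$$
Initially, $Y^1_0=1000$ and $Y^1_i=1000\cdot4^{c_i}$ for the initial configuration $c$. Further, $Y^2=\Gamma(Y^1)$, $Y^3=Y^1+1$ and $Y^4=Y^1$. Letting registers copy one another in turn is a familiar device in simulations by differential equations [1].

**Lemma 5.** *Let $0<\kappa\le1/2$. Suppose that in every time step each $Y^b_i$ increases by an amount in $[0,2\kappa]$. Suppose this amount is $0$ if $\varphi^b_i\le-1$ and at least $\kappa$ if $\varphi^b_i\ge1$. If the $n$-th Turing machine halts, then $\psi\ge1$ at some time. Otherwise $\psi\le-1$ at all times.*

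*Proof.* We divide time into stages, renumbering the vectors cyclically after each stage. At the start of a stage, $Y^2$ encodes the current configuration and, componentwise,
$$\max_jd_j(Y^1,Y^2)\le1,\qquad Y^1,Y^4\le Y^2/2,\qquad Y^3\le\Gamma(Y^2)+2,\qquad Y^3_0\ge Y^1_0+1.\tag{7}$$
This holds initially. The stage ends when $Y^4_0\ge Y^2_0+1$ for the first time.

By the third term of (6), $Y^2$ does not move unless $Y^1$ has moved, and $Y^1$ does not move while $Y^4_0\le Y^2_0-1$. By the first term, $Y^3$ never exceeds $\Gamma(Y^2)+2$ while $Y^2$ stands still.

Let $t'$ be the first time at which all deficits of $Y^3$ are below $4$. Before $t'$, the second term keeps $Y^4$ still. Every component of $Y^3$ with deficit at least $1$ advances by at least $\kappa$ per step, so $t'$ is finite. In the next $\lceil3/\kappa\rceil$ steps, $Y^4_0$ gains at most $7$ and so stays below $Y^2_0-1$. Hence all deficits of $Y^3$ fall to at most $1$.

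From $t'$ on, $Y^3$ is within $4$ of $\Gamma(Y^2)$. Components start at $1000$ or more and at least triple per stage. The relative errors over all stages therefore sum to less than $0.002$, and $Y^3$ encodes the next configuration.

From $t'$ until the stage ends, $d_0(Y^3,Y^4)\ge4$. So $Y^1$ is now kept still by the second term of (6), and $Y^2$ stays still with it. Once the deficits of $Y^3$ are at most $1$, all three terms of $\varphi^4_0$ are at least $1$. Thus the stage ends. The first term of (6) ensures $Y^4\le\Gamma(Y^3)+2$, and (7) holds with all superscripts increased by one.

If the machine does not halt, one of the vectors always encodes a configuration with $c_m=0$, so $\psi\le-90$. If it halts, then at time $t'$ of a late stage all four vectors encode configurations with $c_m=1$, so $\psi\ge90$. ∎

### 5.3 Realization by gates

**Lemma 6.** *There is a fixed network of gates with a distinguished gate $H$ that has the following property. For every order and every $n$, one can compute rational initial difference vectors such that:*

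*(a) $p_H(t)>0$ for some $t$ if and only if the $n$-th Turing machine halts;*

*(b) the difference vectors are $O(4^n)$, uniformly in $t$;*

*(c) the outputs, and the contributions of the difference vectors to margins, are $O((4^n+t)\mu^t)$.*

*Proof.* Divide all inputs and outputs by $\mu^t$.

*The circuit.* On constant inputs, a gate in its steady state computes $-f_+-\gamma f_-$, where $f_\pm$ are maxima over lists. One or two gates therefore compute each of
$$-x,\qquad \max(x,y),\qquad \gamma x.$$
From these we get $\gamma(x+y)$, by feeding $\gamma x$ and $y$ to a gate and negating. By induction, every expression built from negation, addition and maximum is computed, up to a factor $\gamma^j$, by a circuit without feedback. The exponent $j$ can be increased at will.

Take one accumulator for each $Y^b_i$, and one more, with no input, that holds the constant $1$. Build a circuit that computes all $\gamma^j\min(\varphi^b_i,1)$ and $\gamma^j\psi$ from their outputs, with a common $j$. Let $H$ be the gate for $\psi$. The input list of accumulator $(b,i)$ consists of the gate for $\varphi^b_i$ and $O_1$, so its input is the positive part of that gate's output.

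Start the accumulators at the initial values from §5.2, and start the circuit in its steady state for these values. These vectors are algebraic and of size $O(4^n)$. Round them to rational vectors so finely that the additive error in the output of each circuit gate and each accumulator is at most $\delta$ for all time. This is possible by Lemma 4.

*The errors.* Define $Y^b_i(t)$ as the sum of the first two terms of (5). We show by induction on $t$ that all accumulator inputs lie in $[0,2\gamma^j]$.

If this holds before time $t$, then up to time $t$ the increments of $Y$ are $O(\delta)$, and the accumulator outputs are within $O(\delta)$ of $Y$. Consider a sequence that lies within $O(\delta)$ of a sequence with increments $O(\delta)$. Convolving it with an exponentially decaying kernel multiplies it by the sum of the kernel, up to $O(\delta)$. Maximum is Lipschitz. By induction over the circuit, each gate is therefore within $O(\delta)$ of its steady value for $Y(t)$.

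The implied constant depends on the circuit but not on $n$, $t$ or the accumulator. Choose $\delta$ so that these errors are at most $\gamma^j/3$ and $\gamma^j\delta\le1/2$.

The input of accumulator $(b,i)$ then lies in $[0,\frac43\gamma^j]$, which closes the induction. It is exactly zero if $\varphi^b_i\le-1$, and at least $\frac23\gamma^j$ if $\varphi^b_i\ge1$. Lemma 5 with $\kappa=\frac23\gamma^j\kappa_0$ gives (a).

*The sizes.* Since $Y(t)=O(4^n+t)$, the undivided inputs and outputs of all gates are $O((4^n+t)\mu^t)$. Apart from its circulations, a single gate has only eigenvalues of modulus less than $\mu$. So its difference vector is a combination of circulations of size $O(4^n)$, plus a term $O((4^n+t)\mu^t)$. These circulations contribute to no margin, because no gate is a driver. This gives (b) and (c). ∎

## 6 The limit of diffusion

### 6.1 Uncomputability

**Theorem 2.** *There are a connected graph with exactly two cycles, finite domains, rational weights $\theta$ with a tight LP relaxation, and a rational number $D>0$ with the following property. For every order there is a computable sequence of rational vectors $\alpha^1,\alpha^2,\dots$ such that max-sum diffusion, run in exact arithmetic with this order from $\alpha(0)=\alpha^n$, behaves as follows.*

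1. *If the $n$-th Turing machine halts, then $U(\theta+\alpha(t)A)=F_{\max}(\theta)$ for all large $t$.*
2. *Otherwise, $U(\theta+\alpha(t)A)\ge F_{\max}(\theta)+D$ for all $t$.*

*Proof.* Take the core together with the gates of Lemma 6. Add $H$ to the list of sources of the state $b_+$ of $T_1$ on path 5. This list already contains $O_1$, so the core receives the input
$$f(t)=\max\{0,p_H(t)\}\ge0.$$
It is identically zero if and only if the machine does not halt.

Start the core as in Lemma 3(a). Start the difference vectors as in Lemma 6, multiplied by $\eta4^{-n}$ for a small rational $\eta>0$. We first follow the one-way updates. The constants below do not depend on $n$.

*The margins are always positive.* We have $f(t)=O(\eta(1+t)\mu^t)$ and $\mu<\lambda$, hence $\sum_tf(t)\lambda^{-t}=O(\eta)$. Put
$$\xi(t)=\|v\|_\infty\sum_{\tau\le t}\Lambda^{t-\tau}f(\tau)\ge0.$$
By Lemma 3 and superposition, every margin of the core is at least
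$$c_0\lambda^t+c_1\xi(t)-O(\eta)\lambda^t,\qquad c_1>0.$$
Every margin involving a gate equals the corresponding margin with $O_1$ in place of each gate, up to $O(\eta(1+t)\mu^t)=O(\eta)\lambda^t$. Fix $\eta$ so small that all margins are positive for all $t$.

*The size of the trajectory.* Multiply the whole initial vector by a small rational $\zeta>0$, and call the result $\alpha^n$. By homogeneity, the margins stay positive. From now on, $f$ and $\xi$ refer to the scaled trajectory.

Let $\hat v$ be $v/\|v\|_\infty$, extended to every gate by copying the components of $O_1$. Then
$$\alpha(t)=\xi(t)\,\hat v+O(\zeta),\qquad \xi(t+1)\le2\xi(t)+O(\zeta),\tag{8}$$
uniformly in $t$. Choose a rational $\beta\in(0,1/2)$ such that, for every order, $\hat vA\le-40\beta$ on all cluster states and allowed pairs. This completes the definition of $\theta$.

In $\theta+\frac1{20}\hat vA$, the ground state or ground pair is the maximum of every table. So the relaxation is tight and
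$$F_{\max}(\theta)=-\beta(|V|+|E|).$$
Put $D=\beta(|V|+|E|)/2$.

*The machine does not halt.* Then $\xi=0$ and $\alpha(t)=O(\zeta)$. For small $\zeta$, Lemma 1 applies at all times, and all cluster states and allowed pairs keep weights at least $-\beta/2$. This is claim 2.

*The machine halts.* Then $\xi(t)\to\infty$. Let $t^*$ be the first time with $\xi(t^*)\ge1/20$. By (8), $\|\alpha(t)\|_\infty\le1/10+O(\zeta)$ for $t\le t^*$. For small $\zeta$, Lemma 1 shows that diffusion follows the one-way updates up to $t^*$.

At that time, all cluster states and allowed pairs have weights at most $-2\beta+O(\zeta)<-\beta$. Forbidden pairs have weights at most $-1/2$. Hence $U=F_{\max}(\theta)$. The bound can neither increase nor fall below $F_{\max}(\theta)$, which gives claim 1. ∎

**Corollary 1.** *Fix the model of Theorem 2 and an order. Consider exact diffusion from rational initial vectors $\alpha(0)$.*

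*(a) No algorithm computes, from $\alpha(0)$, the limit of the bound with error less than $D/2$.*

*(b) No computable function of $\alpha(0)$ bounds the number of sweeps needed to bring the bound within less than $D$ of its limit.*

*(c) Every computable stopping rule that always stops leaves the bound at least $D$ above its limit for some $\alpha(0)$.*

*Proof.* If any of the three claims failed, then applying the algorithm, function or rule to $\alpha^n$ would decide which case of Theorem 2 occurs. ∎

Multiplying $\theta$ and $\alpha^n$ by a constant makes $D$ as large as we wish. Part (c) covers the usual rule of stopping when all updates in a sweep are below a threshold. It does so even if the threshold is an arbitrary positive computable function of the input.

### 6.2 Rate of convergence

The bound of [12] concerns the size of the updates. A part of our construction shows that its dependence on $\varepsilon$ cannot be improved uniformly over bounded weights.

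**Theorem 3.** *On the graph of Theorem 2, there are fixed domains with the following property. For every order and every small rational $\varepsilon>0$, there are rational weights in $[-2,2]$ for which each of the first $\Omega(1/\varepsilon)$ sweeps changes some component of $\alpha$ by more than $\varepsilon$.*

*Proof.* Take only $O_1$ and $O_2$, with $S$ and $T$ replaced by $O$ in the table of sources. The eigenvalues of $W$ are $1$ and $-2$. Give all four states $b_r$ the constant input $-1$.

The eigenvalue $1$ of $M$ is semisimple, so the one-way updates have a rational solution $v^0+tv^1$ with $Mv^1=v^1$. We can take $v^0$ and $v^1$ from the expansion $v^1/(1-z)+v^0+O(1-z)$ of the response to the input $-z^{-t}$. By (4),
$$\ell=-\frac1{2g(h-1)},\qquad \ell-\ell_r=\frac1g.$$
The first function has a pole at $s=0$, and the second equals $2$ there. Integrate the convergence in Lemma 2(b) over a circle around $0$. For large $N$, this shows that $v^1\ne0$ and that the margins of $v^0$, less the inputs, are positive.

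Multiply the solution and the input by $\varepsilon'=2\varepsilon/\|v^1\|_\infty$. The input is realized by giving weight $-\varepsilon'$ to the four reading pairs on path 5. For $\varepsilon'\le1/4$, the proof of Lemma 1 applies with these weights included in the margins.

Hence diffusion follows $\varepsilon'(v^0+tv^1)$ until its norm exceeds $1/4$. This takes $\Omega(1/\varepsilon)$ sweeps, each of which changes a component by $2\varepsilon$. Finally, absorb the initial vector into the weights. ∎

## 7 Discussion

In [14], belief propagation is contrasted with methods that descend a smooth function bounded from below, and the latter are regarded as the easy case. Theorem 2 shows how much depends on smoothness. Consider diffusion at a positive temperature. If we first let time grow and then let the temperature vanish, the bound tends to the LP optimum, which is computable in polynomial time. If we take the limits in the opposite order, we get the limit of max-sum diffusion, which is not computable from the input. By Theorem 1, two cycles are the fewest for which this can happen on a connected graph.

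The result is a worst-case statement. The domains are large, the initial vectors are finely tuned, and the computation takes place in exponentially small quantities. We claim nothing about typical instances or floating-point arithmetic. The initial vectors also depend on the order, and the order must be the same in every sweep.

We do not know whether the limit remains uncomputable when the order is drawn anew in each sweep. We also do not know whether TRW-S and MPLP admit a similar construction. Lemma 5 does not depend on the algorithm, so the task would be to find counterparts of the core and the gates.

## A Proof of Lemma 2

### A.1 Reduction to the hub

Consider solutions proportional to $z^{-t}$, with $z\ne0$. An update sees another component with the factor $1$ if that component was updated earlier in the sweep, and with the factor $z$ otherwise. The terms with factor $1$ form a triangular matrix. The resulting linear system therefore has determinant $\det(I-zM)$, up to a constant factor.

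Put $\omega=\sqrt{1-z}$ with $\operatorname{Re}\omega\ge0$, and put $k=N\omega$, so that $k^2=s$.

*Strands.* Let $\epsilon_i=1$ if $y_{i-1}$ is updated after $y_i$, and $\epsilon_i=0$ otherwise. At the end of a pendant path, choose $\epsilon_L$ arbitrarily. The equations on a strand are
$$2y_i=z^{\epsilon_i}y_{i-1}+z^{1-\epsilon_{i+1}}y_{i+1}.$$
Since $z=(1+\omega)(1-\omega)$, for $\omega\ne0$ they have the two independent solutions
$$y_i=z^{\epsilon_1+\dots+\epsilon_i}(1\pm\omega)^{-i}.\tag{9}$$
Just after $y_0$ is updated, the hub state has the weight $e=y_0-z^{1-\epsilon_1}y_1$. For the solutions (9), this equals $\pm\omega y_0$.

Let $\alpha=y_0$ and $\alpha'=-y_N$ be the hub components at the two ends of the strand. Matching (9) to them gives
$$e=\omega\,\frac{(1+\rho)\alpha+2\tau\alpha'}{1-\rho},\qquad \rho=\frac{z^N}{(1+\omega)^{2N}},\qquad \tau=\frac{z^\nu}{(1+\omega)^N},\tag{10}$$
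where $\nu=N-\sum_i\epsilon_i\in[0,N]$. On a pendant path, replace $N$ by $L$ and put $\alpha'=0$. The elimination of the interior components is non-singular if $\rho\ne1$, and also at $z=1$.

*Hub states.* Number the nine directions in the order of their updates. For a hub state, let $\alpha_j$ be its components and $e_j$ its weight after update $j$. Then $e_j=-\sum_{i\le j}\alpha_i-z\sum_{i>j}\alpha_i$. Equivalently,
$$e_{j-1}-e_j=\omega^2\alpha_j\quad(j=2,\dots,9),\qquad e_9=-\sum_j\alpha_j.\tag{11}$$
If $b_r$ reads a state $a$ in direction $j$, with input $f$, then
$$e_j(b_r)-\alpha_j(b_r)=e_j(a)-\alpha_j(a)+f.\tag{12}$$
The terms with $a$ are absent if the cluster is missing.

Equations (10)–(12) form a square system whose size does not depend on $N$. The signal is $e_j(a)-\alpha_j(a)$ for the fifth pendant path. The margin less the input is $e_j(a)-e_j(b_r)$. To prove uniformity over orders, we may pass to subsequences and assume that the order of the nine directions is fixed.

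### A.2 Large $s$

Let $|z|\le1+9/N^2$ and $|s|\to\infty$. Then $|\arg\omega|\le\pi/4+o(1)$, so $\rho,\tau\to0$. Pass to a subsequence on which $\omega$ converges, and use the unknowns $\alpha_j$ and $\tilde e_j=e_j/\omega$.

In the limit, (10) becomes $\tilde e_j=\alpha_j$, and (11) reads
$$\tilde e_{j-1}-\tilde e_j=\omega\alpha_j,\qquad \sum_j\alpha_j=-\omega\tilde e_9.$$
The first equation also holds for $j=1$ if we put $\tilde e_0=z\tilde e_9$.

The limit equations of a state $a$ involve no other state and no input. If $\omega\ne0$, they give $z\tilde e_9=(1+\omega)^9\tilde e_9$. This forces all unknowns to vanish, because $|1+\omega|>1\ge|z|$. If $\omega=0$, the $\alpha_j$ are equal and sum to zero, so they vanish too.

Now consider a state $b_r$ without input. In the eight reading directions, (12) becomes $\alpha_j=\omega\tilde e_j$. If $\omega\ne0$, we get
$$z\tilde e_9=(1+\omega)(2-z)^8\,\tilde e_9,$$
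and again all unknowns vanish. If $\omega=0$, the eight reading components vanish. Hence so does the ninth, and so do all $\tilde e_j$.

The limit system is therefore non-singular, and for any input its solution vanishes on the states $a$. This proves (d). It also shows that the eigenvalues considered in (a) have bounded $s$.

### A.3 Bounded $s$

Now use the unknowns $\alpha_j$ and $E_j=Ne_j$. On compact subsets of $\operatorname{Re}s>-\pi^2$, we have $\rho\to e^{-2k}$ and $\tau\to e^{-k}$ on the loops, whatever $\nu$ is. Equation (10) tends to
$$E=\frac{k(\alpha\cosh k+\alpha')}{\sinh k}\quad\text{on loops},\qquad \alpha=gE\quad\text{on pendant paths}.$$
The coefficients are analytic in $s$, so the convergence is uniform near $s=0$ as well. For the two ends of a strand on a loop, we obtain
$$\alpha+\alpha'=g(E+E'),\qquad E-E'=sg(\alpha-\alpha').\tag{13}$$

In the limit, (11) says that all $E_j$ of a hub state are equal and that $\sum_j\alpha_j=0$. We call the common value $\ell$ for $a$ and $\ell_r$ for $b_r$. Equation (12) becomes $\alpha_j(b_r)=\alpha_j(a)-f$.

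Let $u_r$ and $u'_r$ be the components of $a$ and $b_r$ at the two ends of leg $r$. The two components of $a$ on the ring sum to $2g\ell$, and each pendant component is $g\ell$. Hence
$$u_++u_-=-7g\ell.\tag{14}$$
The components of $b_r$ sum to zero, which gives
$$u_r+u'_r=7g\,\ell_{\rm driver}-g\sum_p\ell_{\text{source on path }p}+f_r=2gx_r.$$
By (13), it follows that
$$\ell_r=2x_r-\ell,\qquad \ell-x_r=sg(u_r-gx_r).\tag{15}$$
Average the last equation over $r$, and use (14) and $sg^2=\tanh^2(k/2)$. The result is
$$\tfrac12(x_++x_-)=\big(\cosh^2\tfrac k2+\tfrac72\sinh^2\tfrac k2\big)\,\ell=h(s)\,\ell.$$
This is (4).

Two unknowns per cluster remain: the difference of the ring components, and $u_+-u_-$. They do not occur in (4). By (13) and (15), each is determined by an equation in which its coefficient is $sg$. All other eliminations used only non-vanishing analytic factors. Up to such a factor, the determinant of the limit system is therefore
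$$s^{2n}\det\big(h(s)I-W\big).\tag{16}$$

Away from the zeros of (16), the solutions converge, which proves (b).

By Hurwitz's theorem and §A.2, the eigenvalues in (a) correspond, with multiplicities, to the zeros of (16). The vectors of §4.1 are independent, and their number equals the order of the zero at $s=0$. So all eigenvalues near this zero are exactly $1$, and they are semisimple. Every other zero is real and simple. Since $M$ is real, the eigenvalue near it is real. This proves (a).

At a simple zero, the kernel of the limit system is one-dimensional, so normalized eigenvectors converge. This gives the first part of (c).

For the second part, (9) shows that the scaled weights $N(y_{i-1}-y_i)$ along a strand converge uniformly to $E(i/N)$, where $E''=sE$. On a loop, the end values of $E$ are among $\ell$ and $\ell_r$. On a pendant path, $E(0)=\ell$ and $E'(1/2)=0$. If $w>1$, then $s>0$, and negative boundary values make $E$ negative throughout. The scaled weight of a reading pair tends to $\ell_r$, and those of the hub states tend to $\ell$ and $\ell_r$. All weights are therefore negative for large $N$. ∎
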